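# Explaining noise by smooth trajectories: a law of the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract** A tracker that must account for every detected point returns trajectories even on pure noise. We determine how smooth they can be. Consider $K\geqslant3$ frames, each made of $N$ independent uniform points of the unit square. Let $\delta^*$ be the least acceleration bound under which all the points can be split into $N$ trajectories spanning the sequence. For fixed $K$ and $N\to\infty$, we prove that $N\pi(\delta^*)^2/\log\log N$ converges in probability to a constant $c_K$, given by a variational problem posed in a corner of the square. We show that $c_3=2\pi$, and that $c_K$ is nondecreasing with a limit between $10$ and $12$. In comparison, optimal frame-to-frame matching gives the bound $N\pi(\delta^*)^2=O((\log N)^{3/2})$.

**Keywords** point tracking · a-contrario detection · minimax matching · iterated logarithm

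## 1 Introduction

Primet and Moisan (2012) rate a trajectory by its maximal acceleration $\delta$, against a naive model in which each frame holds $N$ independent uniform points. The decisive quantity is the relative density $\alpha=N\pi\delta^2$: their criterion accepts a trajectory only if $\alpha<1$. They motivate it by observing that trackers based on global optimization always propose an explanation of the data, even when the data are noise.

This raises a question about the naive model itself. *How smooth is the best explanation of noise that uses every point?*

### 1.1 Related work

The first-order version of this question is classical. Between two uniform samples in the square, the optimal mean displacement has order $\sqrt{\log N/N}$ (Ajtai et al, 1984). The optimal maximal displacement has order $(\log N)^{3/4}/\sqrt N$ (Leighton and Shor, 1989; see Cheng et al, 2026, for recent work). Chaining these matchings gives a complete explanation with $\alpha=O((\log N)^{3/2})$, which is the best earlier bound known to us.

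Acceleration costs have been studied for measures (Chen et al, 2018; Benamou et al, 2019; Brigati et al, 2025), where mass may be split. For three frames our problem is also related to the convex order (Strassen, 1965), whose empirical version is studied by Kim et al (2024). We are not aware of earlier work on the minimax acceleration of a partition of random samples.

Several of our tools are borrowed. The passage from bounded flows to bounded matchings follows Laczkovich (1992) and Sodin and Tsirelson (2010). The rounding is that of Beck and Fiala (1981), in the selection form of Bárány and Grinberg (1981). Removing sets with a weak boundary is akin to the island construction of Virág (2000). We also use the parabolic scaling of Candès and Donoho (2004), the backprojection of tomography, and the compactness point of view of Strassen (1964).

### 1.2 Small displacement versus small acceleration

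Each frame has empty discs of radius of order $\sqrt{\log N/N}$, so one might expect $\alpha$ to be at least of order $\log N$. It is much smaller. A straight trajectory has no acceleration whatever its speed, and a vanishing proportion of fast trajectories can absorb the local fluctuations, empty discs included. What remains is an obstruction near the corners, where trajectories have no room. Each of about $\log N$ scales produces a nearly Gaussian obstruction there, and the worst one is decisive.

Section 2 states the result, for fixed $K$, and studies the constants. Section 3 proves the lower bound. Section 4 reduces the upper bound to a fractional problem, which is solved in Section 5. We conclude in Section 6.

## 2 The smoothest explanation

### 2.1 Definitions and main result

Fix $K\geqslant3$, and write $\Delta z_k=z_{k-1}-2z_k+z_{k+1}$.

**Definition 1 (Complete explanation)** *The acceleration of a trajectory $\gamma=(\gamma_1,\dots,\gamma_K)$ is $\max_{1<k<K}|\Delta\gamma_k|$, in Euclidean norm. The trajectory is straight, with speed $|v|$, if $\gamma_k=x+kv$. A complete explanation is a partition of the $KN$ points into $N$ trajectories, with $\gamma_k$ in frame $k$. We denote by $\delta^*$ the minimum, over complete explanations, of the largest acceleration.*

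Let $H=(0,\infty)^2$. Let $\mathcal B$ be the space of functions $g$ on $H$ such that $\int_H|g|/|x|\,dx$ and the total variation $\mathrm{TV}(g)=\int_H|\nabla g|$ are finite. We use standard facts on total variation from Ambrosio et al (2000).

Given $g=(g_2,\dots,g_{K-1})$, we set $g_k=0$ for all other indices, and
$$f_k=\Delta g_k\quad(1\leqslant k\leqslant K),\qquad f[\gamma]=\sum_kf_k(\gamma_k).$$
We also write $\|f\|_2^2=\sum_k\|f_k\|_2^2$ and $\mathrm{TV}(g)=\sum_k\mathrm{TV}(g_k)$. Summation by parts gives $\sum_kf_kz_k=\sum_kg_k\Delta z_k$, and in particular $\sum_kf_k=0$.

**Definition 2 (Certificate)** *A nonzero $g\in\mathcal B^{K-2}$ is a certificate if $f[\gamma]\geqslant0$ for almost every straight trajectory with all its points in $H$. We let $\kappa_K$ be the supremum of $\|f\|_2/\mathrm{TV}(g)$ over certificates.*

**Theorem 1 (Iterated logarithm)** *Let the $KN$ points be independent and uniform in $[0,1]^2$, with $K\geqslant3$ fixed. As $N\to\infty$,*
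$$\frac{N\pi(\delta^*)^2}{\log\log N}\longrightarrow c_K:=2\pi\kappa_K^2\qquad\text{in probability.}$$

### 2.2 The constants

We shall use the function $\psi(x)=e^{-x_1-2x_2}+e^{-2x_1-x_2}$. Since $(2\cosh s-2)e^{-|s|}=(1-e^{-|s|})^2$, for each $A$ there is $c_A>0$ such that
$$\psi(y-v)-2\psi(y)+\psi(y+v)\geqslant c_A\min(1,|v|^2)\tag1$$
whenever one of the three points has norm at most $A$.

**Proposition 1 (Values)** *We have $2\pi=c_3\leqslant c_4\leqslant\dots\leqslant12$ and $\lim_Kc_K\geqslant10$. In particular, for three frames, $\delta^*\sim\sqrt{2\log\log N/N}$ in probability.*

*Proof —* A certificate padded with a zero is a certificate, which gives monotonicity. After reflection across the axes, the isoperimetric inequality gives $\|g_k\|_2\leqslant\mathrm{TV}(g_k)/\sqrt\pi$. Hence $\|f\|_2\leqslant\sqrt6\sum_k\|g_k\|_2\leqslant\sqrt{6/\pi}\,\mathrm{TV}(g)$, so $c_K\leqslant12$.

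For large $K$, let $\phi$ be a smooth approximation of the indicator of a quarter disc. Take $m=\lfloor K/2\rfloor$, $g_m=\phi+\theta\psi$, $g_{m+1}=-\phi$, and zero elsewhere. Then $f[\gamma]$ is a second difference of $\theta\psi$ plus a third difference of $\phi$. The latter is $O(|v|^3)$. Since $\gamma$ stays in $H$, it vanishes unless $|v|=O(1/K)$. By (1), $g$ is a certificate for large $K$. As $\theta\to0$, its ratio tends to $\sqrt{20}\,\|\phi\|_2/(2\mathrm{TV}(\phi))$, which is arbitrarily close to $\sqrt{5/\pi}$.

For $K=3$, the certificates are the nonzero convex functions $g\in\mathcal B$, and $\|f\|_2=\sqrt6\,\|g\|_2$. The function $(1-x_1-x_2)_+$ has ratio $1$. It remains to show that $6\|g\|_2^2\leqslant\mathrm{TV}(g)^2$ in general.

Along almost every ray from the origin, $g$ is convex and integrable. Hence $g$ is nonnegative and nonincreasing in both coordinates. By translation and monotone convergence, we may assume that it is continuous up to the axes. For $s>0$, let $a(s)$ and $b(s)$ be the first points of the two axes where $g\leqslant s$. They are finite, since otherwise the untranslated function would exceed $s$ on a half-strip. They are convex and nonincreasing in $s$, and so is $p=\sqrt{a^2+b^2}$.

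The set $\{g>s\}$ lies in the triangle with legs $a$ and $b$, and its boundary joins their ends. Therefore
$$\|g\|_2^2\leqslant\tfrac12\int_0^\infty s\,p(s)^2\,ds,\qquad \mathrm{TV}(g)\geqslant\int_0^\infty p(s)\,ds.$$
Now $p$ is a positive mixture of the functions $(s_0-s)_+$, each of which satisfies $\int sp^2=\frac13(\int p)^2$. Minkowski's inequality in $L^2(s\,ds)$ concludes. □

From now on we dilate the square to $S=[0,R]^2$, with $R=\sqrt N$, and set $t=\sqrt{2\log\log N}$. Theorem 1 becomes $\delta^*/t\to\kappa_K$. We write "w.h.p." for "with probability tending to one", and assume throughout that $N$ is large.

## 3 The lower bound

**Proposition 2 (Obstruction)** *If $0<\kappa<\kappa_K$, then $\delta^*>\kappa t$ w.h.p.*

*Proof —* Choose a certificate with ratio larger than $\kappa$. Average its translates $g(\cdot+b)$ against a smooth density carried by small $b\in H$. Then add a small positive multiple of $\psi$ to $g_2,\dots,g_{K-1}$, and normalize. We obtain $\|f\|_2=1$ and $\tau:=\mathrm{TV}(g)<1/\kappa$, with $g$ smooth and bounded on $\bar H$. The function
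$$\Omega(x)=\max_k\sup_{y\in\bar H,\ |y-x|\leqslant1}\big(|\nabla g_k(y)|+|\nabla^2g_k(y)|\big)$$
is bounded and integrable. In this proof, $C$ may depend on $g$.

Fix a small $\varepsilon>0$. Take $A>1$ so large that $\int_{|x|>A}\Omega\leqslant\varepsilon$ and that $f$ has $L^2$ norm at most $\varepsilon$ outside the annulus $1/A\leqslant|x|\leqslant A$. Let $D$ range over the powers of $A^3$ in $[N^{1/8},N^{1/4}]$. There are order $\log N$ of them. Put
$$Z_D=\sum_k\ \sum_{X\in\text{frame }k}f_k(X/D).$$

Suppose that $\delta^*\leqslant\kappa t$. Let $y$ be a trajectory of an optimal explanation, divided by $D$, so that its acceleration is at most $\eta=\kappa t/D=o(1)$. Let $\ell$ be the straight trajectory with the same endpoints. Then $|y_k-\ell_k|\leqslant C\eta$ and $f[\ell]\geqslant0$. Writing $\Omega[y]=\sum_k\Omega(y_k)$, we have $f[y]\geqslant f[\ell]-C\eta\,\Omega[y]$. There are three cases.

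1. If the speed of $\ell$ is at most $\varepsilon$, Taylor's formula and summation by parts give
$$f[y]\geqslant\sum_k\nabla f_k(y_1)\cdot(y_k-\ell_k)-C\varepsilon\eta\,\Omega[y]\geqslant-\eta\sum_k|\nabla g_k(y_k)|-C\varepsilon\eta\,\Omega[y].$$
2. If the speed is larger and some $|y_k|\leqslant A$, then (1) bounds $f[\ell]$ below by a positive constant. Hence $f[y]\geqslant0$.
3. Otherwise all $|y_k|>A$, and $f[y]\geqslant-C\eta\,\Omega[y]$.

We sum over the trajectories. By Chebyshev's inequality, w.h.p. the resulting sums over points are within $\varepsilon D^2$ of their means for all $D$. Thus, outside an event of probability $o(1)$, the assumption $\delta^*\leqslant\kappa t$ implies
$$Z_D\geqslant-\kappa(\tau+C\varepsilon)\,tD\quad\text{for all }D.\tag2$$

Now write $Z_D=Z_D'+Z_D''$, where $Z_D'$ comes from the points with $D/A\leqslant|X|\leqslant AD$. Both terms are centered because $\sum_kf_k=0$. Bernstein's inequality gives $|Z_D''|\leqslant2\varepsilon tD$ for all $D$, w.h.p.

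The annuli are disjoint and have total area $o(N)$. Up to an error $o(1)$ in total variation, their points can therefore be replaced by Poisson processes. The $Z_D'$ are then independent compound Poisson variables, with bounded jumps and variance at least $(1-\varepsilon)^2D^2$. By Cramér's moderate deviation estimate, each is below $-(1-2\varepsilon)tD$ with probability at least $(\log N)^{-1+\varepsilon}$.

So w.h.p. some $Z_D\leqslant-(1-4\varepsilon)tD$. For small $\varepsilon$, this is incompatible with (2). □

## 4 Fractional explanations

In this part, we show that it suffices to find a measure on trajectories whose marginals are approximately right. Constants $C$ now depend only on $K$, and all $o(1)$ terms are uniform.

### 4.1 Cells and core

Choose $h\in[\sqrt t,2\sqrt t)$ and $D_0\in[t^{100},2t^{100})$ such that $R/h$ and $R/D_0$ are powers of two. Put $w=t^2$. A *scale* is a number $D=2^iD_0\leqslant R/4$ with $i\geqslant0$.

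Cut $S$ into *cells* of side $h$. Let $\rho_k$ be the density obtained by spreading each point of frame $k$ uniformly over its cell, and let $\zeta_k=\rho_k-1$. A cell is *good* if $|\zeta_k|\leqslant t^{-1/4}$ on it for all $k$, and *bad* otherwise.

Two cells are adjacent if they share a side. For a set $V$ of cells, $\partial V$ is the set of sides separating $V$ from other cells. For $U\subset G$, $\partial_GU$ is the set of sides separating $U$ from $G\setminus U$.

A *bond* is a nonempty connected set $V$, with connected complement, containing at most half of the cells. By planar duality, $\partial V$ is then a connected curve, and $\operatorname{diam}V\leqslant Ch|\partial V|$.

**Proposition 3 (Core)** *W.h.p. there is a set $G$ of good cells, the other cells being called lost, with the following properties.*

*(i) Let $e$ be a signed measure on cells, carried by $G$, with total mass zero. If $|e(V)|\leqslant L|\partial V|$ for all bonds $V$, then $|e(U)|\leqslant4L|\partial_GU|$ for all $U\subset G$.*

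*(ii) No lost cell lies within $10D_0$ of a corner. For every scale $D$, consider any axis-parallel segment in $S$ of length at least $D^{1/10}$, lying within $5D$ of a corner. The proportion of it within distance $w$ of lost cells is $o(1)$, and each $\rho_k$ has mean $1+o(1)$ on it.*

*Proof —* Start with $G$ equal to the set of good cells. Call a bond $V$ *weak* if all sides of $\partial V$ have their inner cell in $G$, and fewer than a quarter have their outer cell in $G$. While a weak bond exists, remove it from $G$.

Let $U,U'$ be disjoint nonempty connected subsets of the final $G$. Let $V$ be the complement of the component of $U^c$ containing $U'$, and define $V'$ symmetrically. These two sets are disjoint, so one of them, say $V$, is a bond. The inner cells of $\partial V$ belong to $U$.

If $U,U'$ were two components of $G$, then $V$ would be weak. So $G$ is connected. If $U,U'$ partition $G$, then $V\cap G=U$, and $|\partial V|\leqslant4|\partial_GU|$ because $V$ is not weak. This proves (i) for minimal cuts of $G$. Every cut is a disjoint union of minimal cuts, so (i) follows.

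For (ii), group the boundaries of the removed bonds into classes, linking two boundaries when they share a side. Consider a class with $T$ sides in total, each oriented outward. An oriented side occurs only once, because its inner cell is removed.

More than $3T/4$ of these sides had their outer cell outside $G$ when they were used. If that cell is good, it was removed earlier. The reversed side was then used at that earlier step, with its outer cell in $G$. This accounts for fewer than $T/4$ sides. Hence at least $T/8$ of the at most $2T$ cells bordering the class are bad.

Call a *blob* a set of cells, connected through sides or corners, of which at least $1/16$ are bad. We have shown that each lost cell is within distance $Cnh$ of a blob of $n$ cells, for some $n$.

We may compute with Poisson frames. Indeed, conditioning on the total counts multiplies the probability of an event determined within distance $\ell\geqslant1$ of the corners by at most $C\ell^K$. All the estimates below absorb this factor.

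A cell is bad with probability at most $q=\exp(-t^{1/3})$. It lies in at most $C^n$ connected sets of $n$ cells, so it belongs to a blob of size $n$ with probability at most $q^{n/20}$. A union bound gives the first claim of (ii). It also excludes, for all $D$, blobs of size $n>\log D$ within distance $C(D+nh)$ of a corner.

Now let $n\leqslant\log D$. Cut a row or column of cells, of length comparable to $D^{1/10}$, into pieces of length $\ell_n=C'(nh+w)$. There are at least $D^{1/20}$ pieces. A piece is within $Cnh+w$ of a blob of size $n$ with probability at most $C\ell_n^2q^{n/20}$, and these events have bounded range of dependence. By Hoeffding's inequality, the proportion of such pieces exceeds this bound by at most $D^{-1/50}$, except with probability $C\exp(-D^{1/100}/C)$.

The sum of these proportions over $n$ is $o(1)$. The exceptional probabilities, summed over $n$, rows, columns and scales, are also $o(1)$. The statement on $\rho_k$ follows from Chernoff's inequality and the same union bound. Longer segments are handled by subdivision. □

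### 4.2 Rounding

We say that a bounded function $e$ on $S$ *has flow at most $\lambda$* if $e=\operatorname{div}\Phi$ in $\mathbb R^2$, for a field $\Phi$ supported in $S$ with $|\Phi|\leqslant\lambda$. This implies $|\int_Ve|\leqslant\lambda h|\partial V|$ for every set of cells $V$. If $\Gamma$ is a measure on trajectories, $\Gamma_k$ denotes the density of its $k$-th marginal.

**Proposition 4 (Rounding)** *Let $\Gamma$ be a positive measure on trajectories in $S$ having acceleration at most $\delta$ and at most one point outside $G$. Assume that, for all $k$, $\Gamma_k=\rho_k$ outside $G$, $\Gamma_k\geqslant1/2$ on $G$, and $\rho_k-\Gamma_k$ has flow at most $\lambda$. Then $\delta^*\leqslant\delta+C(\lambda+h)$.*

*Proof —* The total mass of $\Gamma$ is $N$, and the mass visiting a given lost cell in a given frame is an integer. So $\Gamma$ is a sum of $N$ probability measures $P_i$, each carried either by trajectories in $G$ or by trajectories making one given such visit.

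Associate with $\gamma$ the vector with coordinates $(1+j)^{-2}\mathbf 1_{\gamma_k\in B}$, indexed by the frames $k$ and the dyadic squares $B$ of side $2^jh$, $j\geqslant0$. Its $\ell^1$ norm is at most $2K$. We round the probabilities that the $P_i$ give to these finitely many vectors.

Suppose that $n$ of the probabilities are fractional. They involve at most $n/2$ indices $i$. Fewer than $n/2$ coordinates have a sum larger than $4K$ over the $n$ corresponding vectors. We can therefore move the fractional probabilities until one becomes integral, while preserving the mass of each $P_i$ and the total of each such coordinate. Once a coordinate is no longer preserved, it changes by at most $4K$.

Iterating, we select one trajectory from each $P_i$. Their counting measures $\nu_k$ satisfy
$$\Big|\nu_k(B)-\int_B\Gamma_k\Big|\leqslant4K(1+j)^2,$$
and they have exactly the right counts in lost cells.

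A bond $V$ contains at most $C|\partial V|2^{-j}$ maximal dyadic squares of side $2^jh$, since their parents meet the curve $\partial V$. Let $\mu_k$ be the counting measure of frame $k$. Summing over $j$ and using Proposition 3(i), we obtain
$$|\mu_k(U)-\nu_k(U)|\leqslant L|\partial_GU|\quad(U\subset G),\qquad L=C(\lambda h+1).$$
Both measures give mass at least $h^2/4$ to each cell of $G$.

Let $U_i$ be the set of cells within $i$ steps of $U$ in $G$, and let $b_i=|\partial_GU_i|$. Then $U_{i+1}\setminus U_i$ has at least $b_i/4$ cells. Take $n=\lceil16L/h^2\rceil$, and let $i<n$ minimize $b_i$. Then
$$\nu_k(U)+\frac{ih^2b_i}{16}\leqslant\nu_k(U_i)\leqslant\mu_k(U_i)+Lb_i\leqslant\mu_k(U_n)-\frac{(n-i)h^2b_i}{16}+Lb_i,$$
so $\nu_k(U)\leqslant\mu_k(U_n)$. Hall's theorem matches the selected positions with the points of frame $k$, within distance $C(\lambda+h)$. Each acceleration changes by at most four times this distance. □

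## 5 The upper bound

Fix $\varepsilon\in(0,1)$, and choose $J$ with $\sum_{j\geqslant J}(1+j)2^{-3j/8}\leqslant\varepsilon$. Constants $C_\varepsilon$ may depend on $\varepsilon$, $J$ and $K$. Let $D(x)$ be the larger of $D_0$ and the distance from $x$ to the nearest corner.

With a corner as origin, the *ring* of scale $D$ is $[0,2D]^2\setminus[0,D]^2$. It consists of three squares, called *tiles*. The tiles and the four *corner squares* $[0,D_0]^2$ partition $S$. We describe the constructions for the tiles on which $x_1\geqslant D$. For the third tile, the coordinates are exchanged.

On a tile, let $T(r,s)$ be the orthogonal projection onto functions that are affine in $x_1$ and constant in $x_2$ on each dyadic $r\times s$ rectangle. Put
$$r_j=2^{-j}D,\qquad s_j=\max(4^{-j}D,h),\qquad T_j=T(r_j,s_j).$$
Let $T$ act as $T_J$ on each tile, and as the mean on each corner square.

### 5.1 Coarse scales

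**Proposition 5 (Coarse scales)** *W.h.p. there are a positive measure $\Gamma^1$ on straight trajectories in $G$, and vector fields $u_1=0,u_2,\dots,u_K$ tangent to $\partial S$, such that*
$$|\Delta u_k|\leqslant(\kappa_K+C\varepsilon)t\quad(1<k<K),\qquad |u_k|\leqslant C_\varepsilon t,\qquad|\nabla u_k|\leqslant C_\varepsilon/t,$$
*and $\Gamma^1_k+|\operatorname{div}u_k|\leqslant C_\varepsilon t/D(x)$. Moreover, $T\zeta_k-\Gamma_k^1+\operatorname{div}u_k$ is independent of $k$, up to a term of flow $o(1)$.*

*Proof — Step 1: two deterministic inequalities.* On two consecutive rings of scale about $D$, the Poincaré–Sobolev inequality bounds the $L^2$ oscillation of $g$ by $C$ times its variation there. In particular, it bounds $D$ times the difference of its two means. Summing geometric series, we get, for $g$ with mean zero on $S$,
$$\sum_{\text{rings and corner squares }B}\|g\|_{L^2(B)}\leqslant C\,\mathrm{TV}(g),\qquad\text{hence}\quad\int\frac{|g|}{D(x)}\leqslant C\,\mathrm{TV}(g).\tag3$$
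The same holds on any union of consecutive rings, if $g$ has mean zero on the outermost one.

Next, let $B_b=[0,2^{n+b}]^2\setminus[0,2^{-b}]^2$. We claim that for each $n$ there is an integer $b=b(n)\geqslant1/\varepsilon$ with the following property. If $|B_b\setminus G|\leqslant1/b$ and the smooth family $g$ has mean zero on the outermost ring of $B_b$, then
$$\|Tf\|_{L^2(B_0)}\leqslant(\kappa_K+\varepsilon)\mathrm{TV}(g;B_b)+b\int_{\gamma\subset B_b\cap G}f[\gamma]_-\,dx\,dv.\tag4$$
Here $G$ is any measurable set, $\gamma_k=x+kv$, and $T$ is the rescaled projection, which has finite rank on $B_0$.

If the claim fails, take counterexamples with $b\to\infty$, normalized so that the left side equals $1$. By (3) and compactness in $BV$, a subsequence converges almost everywhere, and in $L^1$ on each fixed $B_{b'}$. Its limit $g\in\mathcal B^{K-2}$ has $\mathrm{TV}(g)\leqslant1/(\kappa_K+\varepsilon)$ and $\|Tf\|_{L^2(B_0)}=1$. We may also assume that $\mathbf 1_G\to1$ almost everywhere. By Fatou's lemma, $g$ is a certificate. This contradicts the definition of $\kappa_K$.

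*Step 2: the noise.* Fix an integer $n$. On $n$ consecutive rings, $T\zeta=(T\zeta_1,\dots,T\zeta_K)$ lies in a space of bounded dimension, whose unit vectors are uniformly $O(1/D_0)$. By Bernstein's inequality, its component along a unit vector exceeds $(1+\varepsilon/2)t$ with probability at most $(\log N)^{-1-\varepsilon/2}$.

Using a finite net and a union bound, w.h.p. $T\zeta$ has $L^2$ norm at most $(1+\varepsilon)t$ on any $n$ consecutive rings. By Markov's inequality, w.h.p. its norm is at most $\varepsilon t$ on the corner squares and on the $n$ innermost and $n$ outermost rings. In particular, $|T\zeta|\leqslant C_\varepsilon t/D(x)$.

Call a ring *heavy* if this norm exceeds $\varepsilon t$ on it. Any $n$ consecutive rings contain fewer than $i^*=\lceil4/\varepsilon^2\rceil$ heavy ones.

Start with each heavy ring as a *cluster*. The *buffer* of a cluster spanning $n'$ rings consists of the cluster and $b(n')$ further rings on each side. Whenever two buffers overlap, merge the two clusters, together with the rings between them.

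A cluster built from at most $2i^*$ heavy rings has a buffer of at most $C_\varepsilon$ rings, and this bound does not depend on $n$. Choose $n$ larger than it. By induction, every cluster is built from fewer than $i^*$ heavy rings. The final buffers are thus disjoint, have bounded length, and stay within the range of scales.

*Step 3: duality.* For a cluster of innermost scale $D$, consider the measure $(1+\varepsilon)t\,bD^{-3}dx\,dv$ on the straight trajectories whose points lie in $G$ and in the buffer. Let $\Lambda$ be the sum of these measures. Its marginals are at most $C_\varepsilon t/D(x)$. We claim that for all smooth $g$ on $S$,
$$-\sum_k\int T\zeta_k\,f_k\leqslant(\kappa_K+C\varepsilon)t\,\mathrm{TV}(g)+\int f[\gamma]_-\,d\Lambda.\tag5$$

Adding constants to the $g_k$ changes neither side, so assume that they have mean zero. By (3), the rings outside clusters and the corner squares contribute at most $C\varepsilon t\,\mathrm{TV}(g)$.

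On a cluster, subtract from $g$ its mean on the outermost ring $B$ of the buffer. Apply the Cauchy–Schwarz inequality and the rescaled form of (4), whose hypothesis on $G$ holds by Proposition 3(ii). The subtracted constant costs at most $Ct2^{-b}\|g\|_{L^2(B)}$. By (3), these costs add up to at most $C\varepsilon t\,\mathrm{TV}(g)$. Since the buffers are disjoint, (5) follows.

Apply the Hahn–Banach theorem to the pair $(\nabla g,f[\cdot])$ in $L^1(S)\times L^1(\Lambda)$. It gives fields $a_k$ with $|a_k|\leqslant(\kappa_K+C\varepsilon)t$, and a measure $0\leqslant\Gamma^1\leqslant\Lambda$. With $z_k=T\zeta_k-\Gamma_k^1$, they satisfy $\Delta z_k=-\operatorname{div}a_k$, with no flux through $\partial S$.

The function $z_1-z_2$ has mean zero and is bounded by $C_\varepsilon t/D(x)$. By (3) and duality, it equals $\operatorname{div}u_2$ with $|u_2|\leqslant C_\varepsilon t$, again with no flux. Set $u_1=0$ and solve $\Delta u_k=a_k$. Then $z_k+\operatorname{div}u_k$ is independent of $k$.

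Finally, extend the fields by reflection and convolve them with a smooth radial kernel of radius $w$. The bounds are preserved, the fields become tangent to $\partial S$, and $|\nabla u_k|\leqslant C_\varepsilon t/w$. The divergence changes by a term of flow at most $C_\varepsilon wt/D_0=o(1)$. □

### 5.2 Correction along a line

The finer fluctuations will be absorbed by straight trajectories. We work here on $\mathbb R$. Let $m(x,v)\geqslant0$ be even in $v$, and let $M_jb$ be the image of $b(x)m(x,v)\,dx\,dv$ under $(x,v)\mapsto x+jv$. Then
$$M_jb-M_0b=W'',\qquad W(y)=\tfrac12\iint b(x)\,m(x,v)\,(|jv|-|y-x|)_+\,dx\,dv.\tag6$$

**Proposition 6 (Correction along a line)** *There is $p_0=p_0(K)>0$ with the following property. Let $0<r_*\leqslant r\leqslant D$. Let $I$ be an interval of length at most $2D$, and $I^+$ its $D/8$-neighborhood. Assume that the complement of a measurable set $G$ occupies a proportion at most $p_0$ of each subinterval of $I^+$ of length at least $r_*$. For $1\leqslant k\leqslant K$, let $e_k=\Psi_k''$, with $\Psi_k$ supported in $I$ and*
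$$|e_k|\leqslant A,\qquad|\Psi_k|\leqslant Ar^2,\qquad|e_k|\leqslant A'\leqslant A\ \text{ outside }G.$$
*Then there are a positive measure $\Gamma$ on straight trajectories in $G\cap I^+$, with $\Gamma_k\leqslant CA$, and functions $\Phi_k$ supported in $I^+$, such that $e_k-\Gamma_k-\Phi_k'$ is independent of $k$ and*
$$|\Phi_k|\leqslant C\,\frac{Ar^2}D\Big(\frac Dr\Big)^{1/8}+Cr_*A'.$$

*Proof —* Let $L$ be large. Set $p_0=L^{-2}$, $n_0=1+\lceil\log_L(D/r)\rceil$ and $d=D/(100Kn_0)$. We describe a step that applies whenever $L^2r\leqslant d$. Its $O(\cdot)$ constants do not depend on $L$.

First move the part of $e_k$ at each $x\notin G$ to $x+v$, with $v$ uniform on $\{|v|\leqslant r_*:x\pm v\in G\}$. This set has measure at least $r_*$. By (6), we obtain functions $\tilde e_k=\tilde\Psi_k''$ vanishing outside $G$, with
$$|\tilde e_k|\leqslant3A,\qquad\tilde\Psi_k=O(Ar^2),\qquad(\tilde\Psi_k-\Psi_k)'=O(r_*A').$$

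Let $\omega$ be a smooth cutoff with transition width $d$, equal to $1$ on an interval containing their supports. Put $b_k=\tilde e_k+3A\omega\geqslant0$. Let $\varphi$ be a fixed smooth even probability density on $[-1,1]$, and let $\varphi_s$ be its dilation by $s$. With $\bar r=Lr$, take
$$m(x,v)=\varphi_{\bar r}(v)\prod_{|j|\leqslant K}\mathbf 1_G(x+jv).$$
Let $\Gamma$ be the sum over $k$ of the images of $b_k(x)m(x,v)\,dx\,dv$ under $(x,v)\mapsto(x+(l-k)v)_l$. Thus $\Gamma_l=\sum_kM_{l-k}b_k=O(A)$, and $\Gamma_l$ vanishes outside $G$.

At a point of $G$, dropping the indicators from $m$ changes $M_jb_k$ by $O(p_0A)$. For $j\neq0$, we have
$$\tilde e_k*\varphi_{|j|\bar r}=O(Ar^2/\bar r^2),\qquad\omega*\varphi_{|j|\bar r}=\omega+O(\bar r^2/d^2).$$
Hence $\tilde e_l-\Gamma_l=-3KA\omega\mathbf 1_G+O(A/L^2)$. Consequently,
$$e_l^\sharp:=(\tilde e_l-\Gamma_l)-(\tilde e_1-\Gamma_1)$$
is $O(A/L^2)$ and vanishes outside $G$.

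We now apply (6) to each $M_{l-k}b_k$. The terms $M_0b_k$ cancel in $e_l^\sharp$. Dropping the indicators changes $W$ by $O(p_0A\bar r^2)=O(Ar^2)$. Once they are dropped, $\tilde e_k$ contributes $\tilde\Psi_k*\varphi_{|j|\bar r}-\tilde\Psi_k=O(Ar^2)$ to $W$. The term $3A\omega$ contributes its convolution with a kernel of mass $O(\bar r^2)$. Therefore $e_l^\sharp=\hat\Psi_l''+\Theta_l''$, where
$$\hat\Psi_l=O(Ar^2),\qquad\Theta_l'=O(A\bar r^2/d),\qquad\Theta_l''=O(A\bar r^2/d^2).$$

Put $(\Psi_l-\tilde\Psi_l)'$ and $\Theta_l'$ into $\Phi_l$. For some $C_0=C_0(K)\geqslant2$, the family $\hat\Psi_l''$ satisfies the original bounds with $(r,A,A')$ replaced by
$$(Lr,\ C_0A/L^2,\ C_0A\bar r^2/d^2).$$
The support has grown by at most $2Kd$ on each side.

Choose $L\geqslant C_0^{10}$ and iterate, keeping $d$ and $r_*$ fixed. There are at most $n_0$ steps, so everything stays in $I^+$. When $L^2r>d$, put the remaining $\Psi_l'$ into $\Phi_l$. By interpolation, it is bounded by $2Ar\leqslant2L^2Ar^2/d$.

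The amplitudes decrease geometrically, and $Ar^2$ is multiplied by $C_0$ at each step. In terms of the initial parameters,
$$|\Phi_l|\leqslant Cr_*A'+Cn_0^2C_0^{n_0}Ar^2/D.$$
Since $C_0^{n_0}\leqslant C_0^2(D/r)^{1/10}$, the result follows. □

The construction is explicit, so it depends measurably on parameters. We shall apply it on each horizontal line near a tile, with $r_*=D^{1/10}$, and integrate over the lines. Proposition 3(ii) provides the hypothesis on $G$. The regions used for different tiles have bounded overlap.

### 5.3 Fine scales

On a tile $Q$, let $j^*$ be the first index with $s_j=h$, so that $r_{j^*}\leqslant\sqrt{Dh}$. For $J\leqslant j<j^*$, write
$$T_{j+1}-T_j=\big[T(r_{j+1},s_{j+1})-T(r_j,s_{j+1})\big]+\big[T(r_j,s_{j+1})-T(r_j,s_j)\big].$$

By Bernstein's inequality, a coefficient of $\zeta_k$ in an orthonormal basis of one of these rectangles exceeds $C(t+j)$ with probability at most $2e^{-2(t+j)^2}$. There are $O(8^j\log N)$ coefficients at level $j$. So w.h.p., on all tiles, the projections of $\zeta_k$ appearing above are bounded by
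$$A_j=C(t+j)2^{3j/2}/D,\qquad\text{and}\qquad\sum_{j\leqslant j^*}A_j\leqslant D^{-1/5}.$$

Applied to $\zeta_k$, the second bracket has mean zero on vertical dyadic segments of length $s_j$. It therefore has flow at most $CA_js_j\leqslant C(t+j)2^{-j/2}$.

The first bracket has vanishing mass and first moment on horizontal dyadic segments of length $r_j$. It thus equals $\partial_1^2\Psi$ with $|\Psi|\leqslant CA_jr_j^2$. Proposition 6 absorbs it with marginals at most $CA_j$ and flow at most
$$C(t+j)2^{-3j/8}+CD^{1/10}A_j.$$
Summing over $j$ and over the tiles, we use marginals $o(1)$ and flow $C\varepsilon t+o(1)$.

Bernstein's inequality also shows that w.h.p., in all tiles, $|\int\zeta_k\,dx_1|\leqslant D^{0.27}$ on every horizontal segment of length at most $r_{j^*}$. The same bound holds for $T_{j^*}\zeta_k$. Integrating twice on each dyadic segment of length $r_{j^*}$ gives
$$(\zeta_k-T_{j^*}\zeta_k)\mathbf 1_Q=\partial_1^2\Psi,\qquad|\Psi|\leqslant D^{0.78},\tag7$$
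with $\Psi$ supported in $Q$.

Lastly, w.h.p. every dyadic square of side $s\geqslant h$ in a corner square satisfies $|\int\zeta_k|\leqslant s\log t$. Each of the $O(\log t)$ levels of the Haar expansion there has flow $O(\log t)$. So the part of $\zeta_k-T\zeta_k$ on the corner squares has flow $o(t)$.

### 5.4 Lost cells

The points of lost cells must be covered exactly, and the fields $u_k$ must be made to vanish there. Let $\chi=\min(1,\operatorname{dist}(\cdot,S\setminus G)/w)$.

For $x$ within $D/10$ of a tile $Q$, let $m(x,\cdot)$ be the probability density on $[-r_*,r_*]$ proportional to
$$\prod_{0<|j|\leqslant K}\chi(x_1+jv,x_2).$$
By Proposition 3(ii), $m\leqslant1/r_*$, and $m$ is $C/(wr_*)$-Lipschitz in $x$. Define $M_j$ as in (6), acting horizontally. Then $M_0$ is the identity. For $0<|j|\leqslant K$, $M_jb$ vanishes outside $G$, and is bounded by $C$ times the local mean of $|b|$ on a horizontal segment of length $2Kr_*$.

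Let $\Gamma^Q$ be the sum over $k$ of the images of $\rho_k\mathbf 1_{Q\setminus G}\,m\,dx\,dv$ under $(x,v)\mapsto(x_1+(l-k)v,x_2)_l$. These trajectories are straight and have exactly one point outside $G$. We have
$$\Gamma^Q_l=\sum_kM_{l-k}(\rho_k\mathbf 1_{Q\setminus G}).$$
Outside $G$, this equals $\rho_l\mathbf 1_Q$. On $G$, it is $o(1)$. Indeed, $\rho_k$ has local mean $1+o(1)$ and equals $1+o(1)$ on $G$, so $\rho_k\mathbf 1_{G^c}$ has local mean $o(1)$. Put $\Gamma^0=\sum_Q\Gamma^Q$.

Next, take nonnegative Lipschitz functions $\theta_Q$, supported within $D/10$ of $Q$, with $|\nabla\theta_Q|\leqslant C/D$, whose sum is $1$ outside the corner squares. Set
$$F_k^Q=\theta_Q(1-\chi)u_k,\qquad\tilde u_k=u_k-\sum_Q(F_k^Q-M_1F_k^Q)=\chi u_k+\sum_QM_1F_k^Q.$$
The field $M_1F_k^Q$ is $o(t)$ and is $C_\varepsilon/t$-Lipschitz. Thus $\tilde u_k$ vanishes outside $G$, is tangent to $\partial S$, is $o(1)$-Lipschitz, and satisfies
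$$|\Delta\tilde u_k|\leqslant(\kappa_K+C\varepsilon+o(1))t.\tag8$$

We collect the remaining terms in
$$Y_k^Q=(\zeta_k-T_{j^*}\zeta_k)\mathbf 1_Q+\mathbf 1_{Q\setminus G}-\Gamma_k^Q-\operatorname{div}(F_k^Q-M_1F_k^Q).$$
On $G$, this is $o(1)$. Outside $G$, it equals $-\mathbf 1_QT_{j^*}\zeta_k-\operatorname{div}(\theta_Qu_k)$, which is at most $2D^{-1/5}$ in absolute value.

By (6), $\Gamma_k^Q-\Gamma_1^Q$ is a second horizontal derivative of a function bounded by $Cr_*^2$. Also, $M_1F_k^Q-F_k^Q=\partial_1^2W$ with $|\nabla W|\leqslant C_\varepsilon r_*^2/t$, so its divergence is $\partial_1^2\operatorname{div}W$. Together with (7), this gives
$$Y_k^Q-Y_1^Q=\partial_1^2\Psi,\qquad|\Psi|\leqslant CD^{0.78}.$$
Apply Proposition 6 with $r=D^{0.4}$, $A'=4D^{-1/5}$, and some $A=o(1)$ larger than $1/t$. It absorbs $Y^Q$ with marginals $o(1)$ and flow $o(1)$.

### 5.5 End of the proof of Theorem 1

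Let $\Gamma^2$ be the sum of all the measures supplied by Proposition 6, and put
$$E_k=\rho_k-\Gamma_k^0-\Gamma_k^1-\Gamma_k^2.$$
Then $E_k=0$ outside $G$, and $E_k=1+o(1)$ on $G$. By construction,
$$\begin{aligned}E_k+\operatorname{div}\tilde u_k={}&\mathbf 1_G+\big(T\zeta_k-\Gamma_k^1+\operatorname{div}u_k\big)+(\zeta_k-T\zeta_k)\mathbf 1_{\text{corner squares}}\\&+\sum_Q\big((T_{j^*}-T_J)\zeta_k\,\mathbf 1_Q+Y_k^Q\big)-\Gamma_k^2.\end{aligned}$$
Since $\tilde u_1=0$, the preceding sections show that $E_k-E_1+\operatorname{div}\tilde u_k$ has flow at most $(C\varepsilon+o(1))t$.

Let $\Gamma^3$ be the image of $E_1(x)\,dx$ under $x\mapsto(x+\tilde u_k(x))_k$. For $0\leqslant s\leqslant1$, the map $\mathrm{id}+s\tilde u_k$ is a bi-Lipschitz bijection of $S$. It fixes the lost cells pointwise and has Jacobian $1+o(1)$. Hence $\Gamma^3$ is carried by trajectories in $G$, and $\Gamma_k^3=1+o(1)$ on $G$. Moreover,
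$$\Gamma_k^3-E_1=-\operatorname{div}\int_0^1(\mathrm{id}+s\tilde u_k)_\#(E_1\tilde u_k)\,ds,$$
and the field under the divergence is $\tilde u_k+o(t)$.

The positive measure $\Gamma=\Gamma^0+\Gamma^1+\Gamma^2+\Gamma^3$ satisfies $\rho_k-\Gamma_k=E_k-\Gamma_k^3$. This difference vanishes outside $G$ and has flow at most $(C\varepsilon+o(1))t$. The first three parts of $\Gamma$ consist of straight trajectories, and the accelerations in the last are bounded by (8).

Since $h=o(t)$, Proposition 4 gives $\delta^*\leqslant(\kappa_K+C\varepsilon+o(1))t$ w.h.p. As $\varepsilon$ is arbitrary, this and Proposition 2 prove Theorem 1. □

## 6 Conclusion

For a fixed number of frames, noise in the square can be entirely explained by trajectories of relative density $(c_K+o(1))\log\log N$, and by no smoother family. The scale $1/\sqrt{N\pi}$ identified by Primet and Moisan for single trajectories is therefore exceeded only by a factor of order $\sqrt{\log\log N}$ when all the points must be used.

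The result is asymptotic, and our estimates are not meant for practical values of $N$. We have computed $c_K$ only for $K=3$, although Proposition 1 shows that it does depend on $K$. Its other values, the case of a growing number of frames, and domains without corners are left open.
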